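\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\CML}{\mathfrak{C}_{\mathrm{ML}}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{\bf A Direct Proof of the Accuracy--Sensitivity Tradeoff
  in Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The most accurate classifier need not be the one that best
  withstands a manipulation of the data. Al Makdah, Katewa, and
  Pasqualetti made this precise: under two assumptions, the
  sensitivity of a binary classifier has nonzero gradient at the
  decision boundaries of maximum accuracy. We give a simpler proof of
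  their theorem under the same assumptions. Locally, the sensitivity
  is a sum of integrals whose endpoints are the boundaries, so its
  gradient is read off from the integrand. The proof needs neither the
  optimality of the classifier nor the Hessian of the accuracy.
\end{abstract}

\section{Introduction}\label{sec:intro}
Classifiers that perform well on nominal data can fail when an
adversary alters the data slightly \cite{Szegedy,Goodfellow}. Al
Makdah, Katewa, and Pasqualetti \cite{AKP} studied this fragility
through binary hypothesis testing. They describe a classifier by its
decision boundaries, and define its sensitivity as the size of the
derivative of its accuracy with respect to the parameters of the
data. Their main result \cite[Theorem III.1]{AKP} states that the
boundaries of maximum accuracy are not a stationary point of the
sensitivity. Robustness can therefore be gained by giving up accuracy.

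In this paper we derive that theorem from one observation: moving a
boundary changes the decision only on the interval that the boundary
sweeps. The change in accuracy is an integral over this interval and,
for small moves, so is the change in sensitivity.

\noindent\textbf{Related work:} The closest work is \cite{AKP}, from
which we take the model, the assumptions, and the theorem. Its proof
is the only one we know of. It starts from the first-order optimality
condition for the accuracy, differentiates this system along the path
of optimal boundaries, exchanges mixed derivatives, and computes the
Hessian of the accuracy. The same authors treat estimation and control
in \cite{AKP2}. For a different adversary, who moves each sample by a
bounded distance, Garc\'ia Trillos and Murray \cite{GTM} track each
boundary on the line through its own scalar equation, as we do in our
last step. Recent quantitative tradeoffs for sample perturbations
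\cite{MMS,ZPY} concern the adversarial risk rather than the
sensitivity considered here.

\noindent\textbf{Contribution:} First, we prove the theorem of
\cite{AKP} at full strength by differentiating the sensitivity
directly. The original proof is already short, and our gradient
formula can be recovered from its equations. What we add is a route to
the formula with fewer steps, which also establishes the
differentiability of the sensitivity and requires only one boundary to
depend differentiably on the parameters. Second, we use the formula to
find the rate at which accuracy is exchanged for sensitivity, and to
determine when the second assumption of \cite{AKP} fails for Gaussian
data.

\section{Problem setup and basic notions}\label{sec:setup}
An observation $x\in\real$ comes from class $\mc H_k$, $k\in\{0,1\}$,
with prior probability $p_k$, and then has density $f_k(x;\theta_k)$.
The vector $\theta$ stacks $\theta_0$ and $\theta_1$, and
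$\theta^{(j)}$ is its $j$-th entry. As in \cite{AKP}, the densities
have continuous partial derivatives in $x$ and $\theta$ on their
domain, and decision boundaries are understood to lie inside this
domain. Define
\begin{align*}
  h(x;\theta)=p_0f_0(x;\theta_0)-p_1f_1(x;\theta_1),
\end{align*}
and write $h_x=\partial h/\partial x$,
$h_\theta=\partial h/\partial\theta$, and
$h_j=\partial h/\partial\theta^{(j)}$.

A classifier with boundaries $y_1\le\dots\le y_n$ labels the resulting
$n+1$ intervals $\mc H_0,\mc H_1,\mc H_0,\dots$ from left to
right.\footnote{Exchanging the labels replaces the accuracy $\mc A$ by
  $1-\mc A$. This affects neither the sensitivity nor Assumptions A1
  and A2 below.} The number $n$ may be even or odd. Let $\mc R_k$ be
the set labeled $\mc H_k$.

\begin{definition}{\bf\emph{(Accuracy and sensitivity \cite{AKP})}}
  The classifier with boundaries $y$ has accuracy
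  \begin{align*}
    \mc A(y;\theta)=p_0\int_{\mc R_0}f_0(x;\theta_0)\,dx
    +p_1\int_{\mc R_1}f_1(x;\theta_1)\,dx
  \end{align*}
  and sensitivity $\mc S(y;\theta)=\|v(y)\|_\infty$, where
  $v(y)=\partial\mc A(y;\theta)/\partial\theta$ is computed at the
  nominal $\theta$ with $y$ held fixed. \fin
\end{definition}

Relabeling an interval from $\mc H_1$ to $\mc H_0$ adds the integral
of $h$ over that interval to the accuracy. Thus, for two boundary
vectors $y$ and $z$,\footnote{If some boundaries coincide, derivatives
  in $y$ refer to the expression \eqref{eq:sweep}, which is meaningful
  whatever the order of the $y_i$.}
\begin{align}\label{eq:sweep}
  \mc A(y;\theta)=\mc A(z;\theta)
  +\sum_{i=1}^n(-1)^{i+1}\int_{z_i}^{y_i}h(x;\theta)\,dx .
\end{align}

The Maximum Likelihood classifier with unit threshold, $\CML(x;1)$,
selects $\mc H_0$ where $h>0$ and $\mc H_1$ elsewhere. Since $h$ is
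continuous, its boundaries $y^*=y^*(\theta)$ satisfy
\begin{align}\label{eq:boundary}
  h(y_i^*(\theta);\theta)=0 .
\end{align}

Besides the chain rule and the fundamental theorem of calculus, the
main proof uses only Leibniz's rule \cite[Theorem 9.42]{Rudin}: if
$g(x,t)$ and $\partial g/\partial t$ are continuous on a compact
rectangle $[a,b]\times[c,d]$, then
$\frac{d}{dt}\int_a^b g\,dx=\int_a^b\frac{\partial g}{\partial t}\,dx$
for $c<t<d$.

\section{A direct proof of the tradeoff between accuracy and
  sensitivity}\label{sec:tradeoff}
In this section we prove the theorem and derive its consequences. In
our notation, the assumptions of \cite{AKP} read as follows.
\begin{itemize}
\item[A1:] One entry $v_j(y^*)$ of $v(y^*)$ exceeds all the others in
  absolute value. Its sign is denoted by
  $s\in\{-1,1\}$.\footnote{This entry is automatically nonzero when
    $\theta$ has at least two components. For scalar $\theta$, A1 must
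    be read as $v(y^*)\ne0$, here and in \cite{AKP}: otherwise, under
    A2, $\mc S=|v|$ has a corner at $y^*$ and no gradient. Remark
    \ref{rem:A1} covers that case too.}
\item[A2:] For some index $i$,
  \begin{align*}
    h_x(y_i^*;\theta)\,
    \frac{\partial y_i^*}{\partial\theta^{(j)}}\ne0 .
  \end{align*}
\end{itemize}

\begin{theorem}{\bf\emph{(Tradeoff at maximum accuracy)}}
  \label{thm:main}
  Let $y^*$ be the boundary vector of $\CML(x;1)$. Under A1,
  $\mc S(\cdot\,;\theta)$ is continuously differentiable near $y^*$,
  and for every $i$
  \begin{align}\label{eq:gradient}
    \left.\frac{\partial\mc S}{\partial y_i}\right|_{y^*}
    =s\,(-1)^{i+1}\,h_j(y_i^*;\theta).
  \end{align}
  Under A1 and A2,
  $\left.\frac{\partial\mc S}{\partial y}\right|_{y^*}\ne0$.
\end{theorem}
\begin{proof}
  Apply Leibniz's rule to \eqref{eq:sweep}, with $z$ fixed at the
  nominal $y^*$ and $y$ nearby:
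  \begin{align}\label{eq:v}
    v(y)=v(y^*)+\sum_{i=1}^n(-1)^{i+1}
    \int_{y_i^*}^{y_i}h_\theta(x;\theta)\,dx .
  \end{align}
  In particular $v$ is continuous, so A1 gives $\mc S=s\,v_j$ near
  $y^*$. The fundamental theorem of calculus, applied to the $j$-th
  entry of \eqref{eq:v}, proves the first claim. For the index $i$ in
  A2, differentiating \eqref{eq:boundary} gives
  \begin{align}\label{eq:chain}
    h_j(y_i^*;\theta)=-h_x(y_i^*;\theta)\,
    \frac{\partial y_i^*}{\partial\theta^{(j)}},
  \end{align}
  so \eqref{eq:gradient} is nonzero for this $i$.
\end{proof}

The proof in \cite{AKP} opens by asserting that A1 makes $\mc S$
differentiable, and then obtains the gradient indirectly, from the
optimality of $y^*$. Equation \eqref{eq:v} is the verification of that
opening assertion, and it already displays the gradient. The
optimality of $\CML(x;1)$, the first-order condition, and the Hessian
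are then unnecessary, and no separate exchange of mixed derivatives is
needed. Of the implicit differentiation in \cite{AKP} we keep only the
scalar identity \eqref{eq:chain}, whose sole purpose is to translate
A2.

This also weakens what is required of the boundaries. The argument in
\cite{AKP} differentiates all of them with respect to $\theta^{(j)}$,
although A2 concerns only one. The others need not be differentiable:
if $h$ is locally proportional to $x^3-\theta^{(j)}$, one boundary is
the cube root of $\theta^{(j)}$. Formula \eqref{eq:gradient} holds
regardless. It shows that, under A1, \emph{the gradient vanishes
  exactly when $\theta^{(j)}$ has no first-order effect on its density
  at any boundary}. When all boundaries are differentiable in
$\theta^{(j)}$, \eqref{eq:chain} holds for every $i$, and A2 is
necessary as well as sufficient.

\begin{corollary}{\bf\emph{(Rate of the tradeoff)}}\label{cor:rate}
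  Assume A1 and A2. For the index $i$ in A2, let
  $a=|h_x(y_i^*;\theta)|>0$ and
  $b=|\partial y_i^*/\partial\theta^{(j)}|>0$. Moving $y_i^*$ by a
  small distance $t$ in a suitable direction lowers the sensitivity by
  $abt+o(t)$ and the accuracy by $at^2/2+o(t^2)$.
\end{corollary}
\begin{proof}
  The first claim follows from \eqref{eq:gradient} and
  \eqref{eq:chain}. The labels of $\CML(x;1)$ follow the sign of $h$,
  which changes at $y_i^*$, and the move reverses them on an interval
  of length $t$ adjacent to $y_i^*$. The loss of accuracy is the
  integral over this interval of $|h|=a|x-y_i^*|+o(|x-y_i^*|)$.
\end{proof}

A linear classifier has $n=1$. Its optimal boundary $y_{\mathrm L}^*$
is defined in \cite{AKP} as the zero of $h$ with the highest accuracy.

\begin{corollary}{\bf\emph{(Tradeoff for the linear classifier
      \cite{AKP})}}
  If A1 and A2 hold for the linear classifier at $y_{\mathrm L}^*$,
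  then its sensitivity has nonzero derivative at $y_{\mathrm L}^*$.
\end{corollary}
\begin{proof}
  Apart from A1 and A2, the proof of Theorem \ref{thm:main} uses no
  property of $y^*$ other than \eqref{eq:boundary}, which
  $y_{\mathrm L}^*$ satisfies.
\end{proof}

Equation \eqref{eq:v} also explains what happens without A1.

\begin{remark}{\bf\emph{(Sensitivity in the $2$-norm)}}
  If $v(y^*)\ne0$, then \eqref{eq:v} gives
  \begin{align*}
    \left.\frac{\partial\|v\|_2}{\partial y_i}\right|_{y^*}
    =(-1)^{i+1}\,
    \frac{v(y^*)^\T h_\theta(y_i^*;\theta)}{\|v(y^*)\|_2}.
  \end{align*}
  This gradient vanishes exactly when $v(y^*)$ is orthogonal to
  $h_\theta(y_i^*;\theta)$ for every $i$. \fin
\end{remark}

\begin{remark}{\bf\emph{(Role of Assumption A1)}}\label{rem:A1}
  Drop A1, and choose any $j$ and $s\in\{-1,1\}$ with
  $s\,v_j(y^*)=\mc S(y^*;\theta)$. The function $\mc S-s\,v_j$ is
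  nonnegative and vanishes at $y^*$, so \eqref{eq:gradient} holds
  whenever its left side exists. Hence A2 for this $j$ already
  excludes a zero gradient, and A1 serves only to ensure that the
  gradient exists. \fin
\end{remark}

\section{An illustrative Gaussian example}\label{sec:example}
In this section we apply \eqref{eq:gradient} to Gaussian densities
with means $\mu_k$ and standard deviations $\sigma_1<\sigma_0$. Let
$\theta=[\mu_0\;\sigma_0\;\mu_1\;\sigma_1]^\T$, and suppose that
$\CML(x;1)$ has two distinct boundaries. We have
\begin{align}\label{eq:scores}
  \frac{\partial f_k}{\partial\mu_k}=\frac{x-\mu_k}{\sigma_k^2}f_k,
  \qquad
  \frac{\partial f_k}{\partial\sigma_k}
  =\frac{(x-\mu_k)^2-\sigma_k^2}{\sigma_k^3}f_k .
\end{align}

The example of \cite{AKP} has $\theta=[0\;\,9\;\,9\;\,4]^\T$, equal
priors, and $y^*\approx[3.65\;\;18.78]^\T$. Here
\begin{align*}
  v(y^*)\approx[-0.0179\;\;{-0.0030}\;\;0.0179\;\;{-0.0334}]^\T,
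\end{align*}
so $\theta^{(j)}=\sigma_1$ and $s=-1$. Evaluating \eqref{eq:scores} at
the two boundaries gives
$\partial\mc S/\partial y\approx[0.0040\;\;{-0.0031}]^\T$. Widening
$\mc R_1$ therefore lowers the sensitivity. This agrees with
\cite[Table I]{AKP}, where the boundaries $1.83$ and $20.60$ have
sensitivity $0.0201$.

The same formulas decide A2 without computing how the boundaries move.

\begin{lemma}{\bf\emph{(Assumption A2 for Gaussian data)}}
  In the setting of this section, assume A1 and let
  $\rho=\sigma_1/\sigma_0$. Then A2 fails if and only if
  \begin{align}\label{eq:exception}
    \mu_0=\mu_1\quad\text{and}\quad
    p_1/p_0=\rho\,e^{(1-\rho^2)/2}.
  \end{align}
  In particular, A1 implies A2 when the priors are equal.
\end{lemma}
\begin{proof}
  The boundaries are simple roots of the quadratic
  $\ell=\log(p_1f_1/(p_0f_0))$, so they are differentiable in
  $\theta$. By \eqref{eq:chain}, A2 fails exactly when $h_j$ vanishes
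  at both. By \eqref{eq:scores}, this means that
  $\theta^{(j)}=\sigma_k$ and the boundaries are $\mu_k\pm\sigma_k$,
  for some $k$. In that case
  \begin{align*}
    \ell'(x)=(x-\mu_0)/\sigma_0^2-(x-\mu_1)/\sigma_1^2
  \end{align*}
  vanishes at the midpoint $\mu_k$, which forces $\mu_0=\mu_1$.

  Suppose now that $\mu_0=\mu_1=\mu$. The boundaries are $\mu\pm r$
  for some $r>0$, and $p_0f_0$ and $p_1f_1$ take a common value $q>0$
  at both. Since $\mc A=p_0-\int_{\mc R_1}h\,dx$, integrating
  \eqref{eq:scores} over $[\mu-r,\mu+r]$ gives
  \begin{align*}
    v(y^*)=2qr\,[0\;\;\sigma_0^{-1}\;\;0\;\;{-\sigma_1^{-1}}]^\T .
  \end{align*}
  Thus $\theta^{(j)}=\sigma_1$, and A2 fails exactly when
  $r=\sigma_1$, that is, when $\ell(\mu+\sigma_1)=0$. This is the
  second condition in \eqref{eq:exception}. It implies $p_1<p_0$,
  because $\rho^2<e^{\rho^2-1}$ for $0<\rho<1$.
\end{proof}

\section{Conclusion and future work}
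The tradeoff theorem of \cite{AKP} follows from differentiating an
integral with respect to its endpoints. Up to sign, each entry of the
gradient of the sensitivity is the derivative of a weighted density
with respect to the dominant parameter, evaluated at one boundary. The
result is local. A natural next question is under which conditions the
least attainable sensitivity increases with the accuracy along the
entire tradeoff curve, as observed numerically in \cite{AKP}.

\end{document}
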